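\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\cx}{\le_{\rm cx}}
\newcommand{\TIE}{{\rm OPT}_{\rm TIE}}
\newcommand{\BIC}{{\rm OPT}_{\rm BIC}}
\newcommand{\NPT}{{\rm OPT}_{+}}
\newcommand{\EP}{{\rm OPT}_{\rm ep}}

\title{The Price of Truthfulness in Expectation under Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well truthful-in-expectation (TIE) mechanisms approximate Bayesian incentive compatible (BIC) mechanisms in $k$-unit auctions with independent values and risk averse players. In a TIE mechanism, a buyer is willing to participate and to bid truthfully whatever the others bid. Bhalgat, Chakraborty and Khanna gave constant approximations of this kind. We bound how far they can be improved, by examples that apply to all TIE mechanisms regardless of running time.

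For a risk neutral seller and risk averse buyers, their factor is $\gamma(k)=1-\frac{k^k}{k!e^k}\approx 1-\frac{1}{\sqrt{2\pi k}}$. We show that it is optimal up to an additive $O(\sqrt{\log k}/k)$, even for IID buyers with three possible values.

For a risk averse seller and risk neutral buyers, we compare with BIC mechanisms that never pay a buyer. As $k\to\infty$, the best possible factor tends to exactly $\rho=1-\frac12e^{-\gamma_0}\approx0.7193$, where $\gamma_0$ is Euler's constant. For every $k$ we give a TIE mechanism with factor $\rho\gamma(k)-\eps$, computable in polynomial time when the seller's utility is piecewise linear. It sells lotteries, so it need not be ex post individually rational.

Finally, we examine the two assumptions that the earlier work places on a risk averse seller's benchmark: ex post individual rationality and no positive transfers. With both, no factor above $2\sqrt2-2\approx0.828$ is possible for any $k$. Without the second, no constant factor is possible.
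\end{abstract}

\section{Introduction}

When all players are risk neutral and values are independent, a seller of $k$ identical items to unit-demand buyers loses nothing by using dominant strategies \cite{M81}. Risk aversion, modeled by concave utility functions, changes the problem. A seller can charge risk averse buyers for insurance \cite{MR84}, and a risk averse seller can obtain insurance from risk neutral buyers \cite{EF99}. The classical mechanisms that do so are only Bayesian incentive compatible (BIC), so they depend on what buyers believe about each other.

Bhalgat, Chakraborty and Khanna \cite{BCK} showed that much of the benefit survives in mechanisms that are \emph{truthful in expectation} (TIE). Here a buyer's incentive and participation constraints hold for every profile of the other bids, in expectation over the mechanism's coins. Their proofs go through relaxations and the correlation gap \cite{ADSY}. This leaves open whether the losses come from the proofs or from truthfulness itself. We determine the asymptotic loss in two settings, one for each side of the market. Table~\ref{tab} lists the results.

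\begin{table}[t]
\centering\small
\begin{tabular}{|p{2.5cm}|p{3cm}|p{2.9cm}|p{2.2cm}|p{3.4cm}|}
\hline
Risk averse side & BIC benchmark & TIE factor in \cite{BCK} & New factor & No TIE factor exceeds\\
\hline\hline
Buyers only & unrestricted & $\gamma(k)$ & & $\gamma(k)+O(\sqrt{\log k}/k)$ \newline [Theorem~\ref{thm:buyers}]\\
\hline
Seller only & no positive transfers & & $\rho\gamma(k)-\eps$ \newline [Theorem~\ref{thm:seller}] & $\rho+O(\log k/k)$ \newline [Theorem~\ref{thm:seller}]\\
\hline
Seller only & no positive transfers, ex post IR & $(1-1/e)^2\gamma(k)-\eps$; \newline $1-1/e-\eps$ for large $k$ & $\rho\gamma(k)-\eps$ \newline [Theorem~\ref{thm:seller}] & $2\sqrt2-2$ \newline [Theorem~\ref{thm:expost}]\\
\hline
Seller only & ex post IR, values in $\{0\}\cup[1,H]$ & & $\Omega(1/\log H)$ \newline [Theorem~\ref{thm:transfers}] & $O(1/\log H)$ \newline [Theorem~\ref{thm:transfers}]\\
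\hline
\end{tabular}
\caption{TIE versus BIC in $k$-unit auctions, with $\rho\approx0.7193$. The mechanism with factor $\rho\gamma(k)-\eps$ is individually rational (IR) in expectation over its coins, but need not be ex post IR.}
\label{tab}
\end{table}

\paragraph{Risk Averse Buyers:}
For a risk neutral seller, \cite{BCK} obtain a fraction $\gamma(k)=1-\frac{k^k}{k!e^k}$ of the optimal BIC revenue. The same factor is familiar from sequential posted pricing \cite{CEGMM,Y11}. There it is a cost of selling sequentially, which Myerson's auction avoids. A general TIE mechanism also sees all bids before it allocates, so one might expect it to avoid most of the loss too. We show that it cannot. Its worst-case loss is $(1+o(1))/\sqrt{2\pi k}$, which matches \cite{BCK} including the leading constant.

Bayesian and dominant strategy implementation are equivalent for linear utilities and independent one-dimensional types \cite{MV10,GGKMS}, and for certain non-linear utilities \cite{KL19}. It is known that the equivalence can fail for non-linear buyers. See Feng, Hartline and Li \cite{FHL}, whose dominant strategy guarantees also contain the factor $1-1/\sqrt{2\pi k}$. Revenue gaps for several distinct items are studied by Yao \cite{Yao17} and Yin \cite{Yin26}. We know of no earlier example that matches $\gamma(k)$ against all TIE mechanisms.

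\paragraph{A Risk Averse Seller:}
For a risk averse seller, \cite{BCK} obtain the factor $(1-1/e)^2\gamma(k)-\eps$, and $1-1/e-\eps$ for large $k$. Their benchmark must be ex post IR and must make \emph{no positive transfers}, that is, it never pays a buyer. We first keep only the second assumption. Such mechanisms can still insure the seller. Bojko et al.\ \cite{BMPSV} use them to remove all revenue variance in symmetric regular environments, and the following instance shows why TIE mechanisms fall behind.

\smallskip\noindent
\emph{Example.} There are two items and two risk neutral buyers, and the seller's utility is $\min\{t,1\}$. The first buyer's value is $0$ or $1$ with equal probability, and the second buyer's value is $1/2$. Offer the first buyer the price $1$. Always serve the second buyer, and charge him $1$ exactly when the first declines. This mechanism is BIC and always earns $1$. In a TIE mechanism, the second buyer pays at most $1/2$ in expectation even when the first declines. So the seller's expected utility is at most $3/4$.

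\smallskip
With more buyers, the ratio $3/4$ falls to
\[
\rho=1-\tfrac12e^{-\gamma_0}=0.7192\ldots,
\]
where $\gamma_0=0.5772\ldots$ is Euler's constant. For risk neutral buyers and large $k$ this is the exact answer, since we give a TIE mechanism with factor $\rho\gamma(k)-\eps$. For such buyers, the factor improves on the constants $(1-1/e)^2\approx0.400$ and $1-1/e\approx0.632$ of \cite{BCK}, against a stronger benchmark. Unlike theirs, our mechanism may charge a buyer for a lottery that he loses.

\paragraph{The Two Assumptions:}
Under both assumptions of \cite{BCK}, we show that no TIE factor exceeds $2\sqrt2-2$, however large the supply. If positive transfers are allowed, then no constant factor is possible, even against ex post IR mechanisms.

All our examples are also instances of the model in which both sides may be risk averse. We do not determine the exact factor in that model, nor for a risk averse seller under both assumptions.

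\subsection{Overview of Techniques}

To show that $\gamma(k)$ is tight, we build a buyer whose revenue is \emph{capped}. It grows with the probability of serving his low type until that probability reaches a chosen level $a$. Beyond $a$, the gain is cancelled by the rent of a rare high type. A BIC mechanism needs to reach $a$ only on average over the other bids. A TIE mechanism faces the cap at every profile, so it cannot use spare items at one profile to make up for a shortage at another. The buyer's utility function is a variant of the capacitated utilities of Fu, Hartline and Hoy \cite{FHH}.

For a risk averse seller, \cite{BCK} make the payments of the optimal mechanism independent, which costs a factor $1-1/e$. We instead replace each payment by its expectation given the payer's own value. We prove that this costs at most a factor $\rho$. The problem reduces to the sum of the interim winning probabilities in a single-item auction, and we show that the Dickman distribution is the worst case for this sum. The reduction uses the known fact that priority rules are the extreme interim allocation rules \cite{B91,CDW}. In symmetric auctions, Hart and Reny \cite{HR15} characterize one buyer's interim probabilities by majorization. We need a bound on the sum over arbitrary asymmetric buyers, and obtain it by induction on the priority list.

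\paragraph{Organization:}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:buyers} treats risk averse buyers, and Section~\ref{sec:seller} a risk averse seller. Section~\ref{sec:assumptions} examines the two assumptions. The running time analysis is in Appendix~\ref{app:alg}.

\section{Preliminaries}\label{sec:prelim}

\noindent{\bf Auctions and Utilities:}
There are $k$ identical items and $n$ buyers, each of whom wants one item. The values $v_i$ are independent, and $v_i$ has finite support $V_i\subset[0,\infty)$ and probability mass function $f_i$. A buyer's \emph{payoff} is the value he receives minus his payment. Buyer $i$ has utility $u_i$ for his payoff, and the seller has utility $U$ for the sum of the payments. These functions are public, concave and non-decreasing on $\mathbb R$, and vanish at $0$. A player is risk neutral if his function is the identity. Mechanisms are direct and may be randomized, with integrable payments.

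\smallskip\noindent{\bf Truthfulness and Benchmarks:}
A mechanism is \emph{BIC} if reporting truthfully maximizes each buyer's expected utility and makes it non-negative, where the expectation is over $v_{-i}$ and the coins. It is \emph{TIE} if both conditions hold for every fixed $v_{-i}$. It is \emph{ex post IR} if a truthful buyer's payoff is never negative. We denote the supremum of the seller's expected utility by
\begin{itemize}\itemsep0pt
\item $\BIC$ over all BIC mechanisms,
\item $\NPT$ over BIC mechanisms with no positive transfers,
\item $\EP$ over ex post IR BIC mechanisms with no positive transfers, and
\item $\TIE$ over all TIE mechanisms, with neither restriction.
\end{itemize}
Thus $\EP\le\NPT\le\BIC$.

In \cite{BCK}, ex post IR is enforced by setting $u_i(t)=-\infty$ for $t<0$. Theorems~\ref{thm:buyers}, \ref{thm:expost} and~\ref{thm:transfers} also hold under that convention. Their BIC mechanisms are ex post IR. Their bounds on TIE mechanisms use only participation and deviations to lower values, which then involve only non-negative payoffs.

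\smallskip\noindent{\bf Convex Order:}
We write $X\cx Y$ if $\E\phi(X)\le\E\phi(Y)$ for every convex $\phi$. This order is preserved by scaling and by independent sums. By Jensen's inequality, any conditional expectation of $Y$ is below $Y$. A Bernoulli variable is below the Poisson variable with the same mean. Write $t^+=\max\{t,0\}$. If $N$ is Poisson with integer mean $m$, a telescoping sum gives
\begin{equation}\label{eq:poisson}
\E(N-m)^+=m(1-\gamma(m)),\qquad \E\min\{N,m\}=m\gamma(m).
\end{equation}
By Stirling's formula, $1-\gamma(m)=(1+O(1/m))/\sqrt{2\pi m}$.

\smallskip\noindent{\bf The Dickman Distribution:}
Let $\Pi$ be a Poisson process of rate $1$ on $(0,\infty)$. For $0\le t\le\infty$, define
\[
D_t=\sum_{s\in\Pi,\ s\le t}e^{-s},\qquad D=D_\infty .
\]
Then $\E D_t=\Pr[D_t>0]=1-e^{-t}$. Also, $D_{h+t}$ has the law of $D_h+e^{-h}D'_t$, where $D'_t$ is an independent copy of $D_t$. The law of $D$ is the \emph{Dickman distribution}. The next fact is classical (see \cite{ABT}); we recall its proof.

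\begin{lemma}\label{lem:dickman}
$\E\min\{D,1\}=\rho$ and $\E(D-1)^+=1-\rho$.
\end{lemma}
\begin{proof}
Splitting off the first point of $\Pi$ gives $D=V(1+D')$, where $V$ is uniform on $[0,1]$ and $D'$ is a copy of $D$ independent of $V$. So $\Pr[D\le y]=cy$ for $0\le y\le1$, with $c=\E[1/(1+D')]$. Hence $\theta\,\E e^{-\theta D}\to c$ as $\theta\to\infty$. On the other hand, Campbell's formula gives
\[
\E e^{-\theta D}=\exp\Big(-\int_0^\theta\frac{1-e^{-y}}{y}\,dy\Big)=\exp(-\ln\theta-\gamma_0+o(1)).
\]
Thus $c=e^{-\gamma_0}$ and $\E(1-D)^+=c/2=1-\rho$. Both claims follow, as $\E D=1$.
\end{proof}

\section{Risk Averse Buyers: Tightness of the Factor $\gamma(k)$}\label{sec:buyers}

In this section the seller is risk neutral. For this case \cite{BCK} prove $\TIE\ge\gamma(k)\BIC$. We match their bound even against the weakest of the three benchmarks.

\begin{theorem}\label{thm:buyers}
For every $k\ge2$, there is a $k$-unit instance with a risk neutral seller and IID risk averse buyers, each with three possible values, in which
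\[
\TIE\le\Big(\gamma(k)+O\big(\sqrt{\log k}/k\big)\Big)\EP .
\]
For $k=1$ and every $\eps>0$, there is an instance with a risk neutral seller and two non-identical buyers in which $\TIE\le(2\sqrt2-2+\eps)\EP$.
\end{theorem}

We first construct the capped buyer. We then use him to turn any rule for rationing $k$ items into a hard instance.

\subsection{A Buyer with Capped Revenue}

Given $a\in(0,1]$ and $s\in(0,1)$, define
\begin{equation}\label{eq:gadget}
u(t)=\min\{2t,\ t,\ 2a+s(t-2a)\},\qquad H=1+2a+\frac{2(1-a)}{s}.
\end{equation}
The function $u$ is concave, increasing and $2$-Lipschitz. It satisfies $u(0)=0$, $u(2a)=2a$ and $u(H-1)=2$.

\begin{lemma}\label{lem:cap}
Suppose a buyer with utility $u$ is assigned one lottery over allocations and payments at value $1$, and another at value $H$. Let $p_1$ and $p_H$ be their expected payments, and let $x$ be the winning probability in the first. If value $1$ gets non-negative expected utility and value $H$ weakly prefers his own lottery, then
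\[
p_1+\frac s2\,p_H\le\frac s2\,H+(1-s)\min\{x,a\}.
\]
\end{lemma}
\begin{proof}
In the first lottery, let $W$ be the indicator of winning and let $Z$ be the payoff of value $1$. Then $\E Z=x-p_1$ and $\E u(Z)\ge0$. Since $u(z)\le z+\min\{z,0\}$, we get
\[
p_1-x\le\E\min\{Z,0\}\le0 .
\]
Value $H$ has payoff $Z+(H-1)W$ in the same lottery. As $u$ is increasing and $2$-Lipschitz,
\[
\E\,u(Z+(H-1)W)\ge\E\big[2W+2\min\{Z,0\}\big]\ge2p_1 .
\]
In his own lottery, his expected payoff is at most $H-p_H$. Jensen's inequality therefore gives $u(H-p_H)\ge2p_1$. By the last two pieces of $u$,
\[
H-p_H\ge2p_1\qquad\text{and}\qquad 2a+s(H-p_H-2a)\ge2p_1 .
\]
The first inequality bounds $p_1+\frac s2p_H$ by $\frac s2H+(1-s)p_1$, and $p_1\le x$. The second bounds it by $\frac s2H+(1-s)a$.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with means $q_i>0$. Suppose a randomized rule selects at most $k$ of the indices with $\xi_i=1$, and selects $i$ with probability $a_i>0$ given $\xi_i=1$. Let
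\[
\Lambda=\frac{\E\left(\sum_ia_i\xi_i-k\right)^+}{\sum_iq_i}.
\]
For every $\eps>0$, there is a $k$-unit instance with a risk neutral seller and $n$ buyers in which $\TIE\le(1-\Lambda+\eps)\EP$. Buyers with the same pair $(q_i,a_i)$ are identical.
\end{lemma}
\begin{proof}
Define $u_i$ and $H_i$ by \eqref{eq:gadget}, with $a=a_i$ and a common $s$. Buyer $i$ has values $0$, $1$ and $H_i$ with probabilities proportional to $1-q_i$, $q_i$ and $sq_i/2$. As $s\to0$,
\[
f_i(1)\to q_i,\qquad f_i(H_i)\to0,\qquad f_i(H_i)H_i\to q_i(1-a_i).
\]

\emph{A BIC mechanism.} Call the report $H_i$ high. If no report is high, apply the selection rule to the buyers who report $1$, and sell to those selected at price $1$. If only buyer $i$ reports high, sell to him alone at price $H_i-2a_i\ge1$. Otherwise sell nothing.

Values $0$ and $1$ get utility $0$ from the truth, and no more from a lie. Let $\theta_i$ be the probability that no buyer other than $i$ has a high value. Given this event, each other buyer $j$ independently has value $1$ with probability $q_j$. So value $H_i$ gets $\theta_iu_i(2a_i)=2a_i\theta_i$ from the truth. He gets $\theta_ia_iu_i(H_i-1)=2a_i\theta_i$ from reporting $1$, and $0$ from reporting $0$. The mechanism is thus BIC and ex post IR, with no positive transfers. As $s\to0$, its revenue tends to $\sum_iq_ia_i+\sum_iq_i(1-a_i)=\sum_iq_i$.

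\emph{TIE mechanisms.} Let $x_i(v)$ be the probability that $i$ wins at profile $v$. Since $u_i(t)\le t$, a buyer of value $0$ pays at most $0$ in expectation. Apply Lemma~\ref{lem:cap} for each $i$ and $v_{-i}$, multiply by $f_i(1)$, average over $v_{-i}$, and sum over $i$. The expected revenue is at most
\[
\sum_if_i(H_i)H_i+\E\sum_{i:v_i=1}\min\{x_i(v),a_i\}
\le\sum_if_i(H_i)H_i+\E\min\Big\{k,\sum_{i:v_i=1}a_i\Big\}.
\]
As $s\to0$, the right side tends to
\[
\sum_iq_i(1-a_i)+\sum_iq_ia_i-\E\Big(\sum_ia_i\xi_i-k\Big)^+=(1-\Lambda)\sum_iq_i .
\]
A small enough $s$ gives the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:buyers}}

For the first claim we may assume that $k$ is large. Let $d=\lceil2\sqrt{k\ln k}\,\rceil$ and $\lambda=k+d\le2k$. Take $q_i=\lambda/n$ for all $i$. If $N$ indices have $\xi_i=1$, select $\min\{N,k\}$ of them uniformly at random. Every $a_i$ then equals $a=\E\min\{N,k\}/\lambda$, and $\Lambda=\E(aN-k)^+/\lambda$. As $n\to\infty$, both quantities converge to their values for a Poisson variable $N$ with mean $\lambda$. We estimate those values.

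Let $\delta=\E(k-N)^+/\lambda$, so that $a=k/\lambda-\delta$. By the Chernoff bound,
\[
\delta\le\Pr[N\le k]\le e^{-d^2/(2\lambda)}\le1/k .
\]
Since $aN-k=a(N-\lambda)-\lambda\delta$, equation \eqref{eq:poisson} gives
\[
\Lambda\ge a(1-\gamma(\lambda))-\delta\ge\frac k\lambda(1-\gamma(\lambda))-\frac2k
=(1-\gamma(k))\big(1-O(d/k)\big)-\frac2k .
\]
This is $1-\gamma(k)-O(\sqrt{\log k}/k)$. Now apply Lemma~\ref{lem:reduction} with $n$ large and $\eps=1/k$.

For $k=1$, take $q_1=p$ and $q_2=1$. Select index $1$ if $\xi_1=1$, and index $2$ otherwise. Then $a_1=1$, $a_2=1-p$ and $\Lambda=p(1-p)/(1+p)$. At $p=\sqrt2-1$ we get $1-\Lambda=2\sqrt2-2$. \qed

\section{Risk Averse Seller: The Exact Factor for Large Supply}\label{sec:seller}

We now take the buyers to be risk neutral and compare with $\NPT$. The two parts of the next theorem show that the worst-case ratio $\TIE/\NPT$ tends to $\rho$ as $k\to\infty$.

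\begin{theorem}\label{thm:seller}
Consider $k$-unit auctions with a risk averse seller and risk neutral buyers.
\begin{enumerate}
\item[(a)] For every $k\ge2$, there is an instance with $U(t)=\min\{t,1\}$ in which $\TIE\le(\rho+O(\log k/k))\NPT$.
\item[(b)] Every instance has a TIE mechanism with no positive transfers and expected utility at least $\rho\gamma(k)\NPT$. If the data are rational and $U$ is given as a piecewise linear function, then one with expected utility at least $(\rho\gamma(k)-\eps)\NPT$ can be computed in time polynomial in the input size and $1/\eps$. These mechanisms need not be ex post IR.
\end{enumerate}
\end{theorem}

\subsection{An Instance with Ratio Close to $\rho$}

Let $n=k$ and $h=(\ln k)/k$. Buyer $i$ has value $e^{-(i-1)h}$ with probability $1-e^{-h}$, and value $0$ otherwise.

Consider the mechanism that serves every buyer with a positive report, and charges $1$ to the one with the smallest index. With a positive report, buyer $i$ is charged with probability $e^{-(i-1)h}$, which equals his positive value. So the mechanism is BIC, and $\NPT\ge1-e^{-kh}=1-1/k$.

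In a TIE mechanism, buyer $i$ pays at most $v_i$ in expectation at every profile. By Jensen's inequality, $\TIE\le\E\min\{\sum_iv_i,1\}$. Generate the values by letting $v_i>0$ exactly when $\Pi$ has a point $s\in((i-1)h,ih]$. Such a point satisfies $v_i\le e^he^{-s}$, so $\sum_iv_i\le e^hD$. Lemma~\ref{lem:dickman} gives $\TIE\le e^h\rho$, which proves part (a).

\subsection{A Mechanism with Factor $\rho\gamma(k)$}

The following inequality takes the place of the correlation gap. We prove it in Section~\ref{sec:key}. By the instance above, its constant is the best possible.

\begin{lemma}\label{lem:key}
Let $v_1,\dots,v_n$ be independent with finite supports. Let $X_1,\dots,X_n$ be non-negative integrable random variables, which may depend on $v$ and on each other in any way. For every concave non-decreasing $U:\mathbb R\to\mathbb R$ with $U(0)=0$,
\[
\E\,U\Big(\sum_i\E[X_i\mid v_i]\Big)\ge\rho\cdot\E\,U\Big(\sum_iX_i\Big).
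\]
\end{lemma}

\noindent{\bf The Relaxation:}
Let $P$ be the polytope of winning probabilities $x_i(b)$ and expected payments $y_i(b)$ that satisfy
\[
\begin{array}{ll}
b\,x_i(b)-y_i(b)\ge\max\{0,\ b\,x_i(b')-y_i(b')\}&\forall i,\ \forall b,b'\in V_i,\\[2pt]
0\le x_i(b)\le1,\quad y_i(b)\ge0&\forall i,\ \forall b\in V_i,\\[2pt]
\sum_i\E\,x_i(v_i)\le k .
\end{array}
\]
Let $G(y)=\E\,U(\sum_iy_i(v_i))$. The interim winning probabilities and payments of a BIC mechanism with no positive transfers lie in $P$. Applying Lemma~\ref{lem:key} to its realized payments gives
\begin{equation}\label{eq:relax}
\max_{(x,y)\in P}G(y)\ge\rho\cdot\NPT .
\end{equation}
For $b<b'$, the incentive constraints give
\[
b\,(x_i(b')-x_i(b))\le y_i(b')-y_i(b)\le b'\,(x_i(b')-x_i(b)).
\]
Hence $x_i$ and $y_i$ are non-decreasing at every point of $P$.

\smallskip\noindent{\bf The Mechanism:}
Fix $(x,y)\in P$. Let $S=\sum_iy_i(v_i)$ and $r(t)=U(t)/t$, which is non-increasing for $t>0$. Put
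\[
q_i=\E\,x_i(v_i),\qquad w_i=\E[y_i(v_i)\,r(S)],
\]
where the product is $0$ when $y_i(v_i)=0$. Then $\sum_iw_i=G(y)$. Choose weights $0\le\tilde w_i\le w_i$; the slack allows for approximate computation. Discard the buyers with $q_i=0$, for whom $y_i=0$. Number the others in non-increasing order of $\tilde w_i/q_i$.

Given reports $v$, toss an independent coin for each buyer $i$, showing heads with probability $x_i(v_i)$. Serve the buyers with heads in order until the items run out. Let $c_i(v)$ be the probability that fewer than $k$ of the first $i-1$ coins show heads. Charge buyer $i$ the amount $c_i(v)y_i(v_i)$, whatever the coins show.

\begin{lemma}\label{lem:round}
This mechanism is TIE, makes no positive transfers, and has expected utility at least $\gamma(k)\sum_i\tilde w_i$.
\end{lemma}
\begin{proof}
Buyer $i$ wins with probability $c_i(v)x_i(v_i)$, and $c_i$ does not depend on his report. So his constraints at each $v_{-i}$ are those of $P$ multiplied by $c_i\ge0$. This proves the first two claims.

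The revenue is at most $S$, so concavity gives
\[
U\Big(\sum_ic_i(v)y_i(v_i)\Big)\ge\sum_ic_i(v)\,y_i(v_i)\,r(S).
\]
Fix $i$ and a value $v_i$ with $y_i(v_i)>0$. Both $c_i$ and $r(S)$ are non-increasing in each of the other values. By Harris's inequality \cite{H60}, two non-increasing functions of independent real variables have non-negative covariance. The expected utility is therefore at least $\sum_iw_i\,\E c_i\ge\sum_i\tilde w_i\,\E c_i$.

The rest is the ordering argument of \cite{CEGMM,Y11,BCK}. Let $N_j$ count the heads among the first $j$ coins, and let $\mu_j=\sum_{i\le j}q_i\le k$. With the values drawn at random, $N_j$ is a sum of independent Bernoulli variables. Thus
\[
\sum_{i\le j}q_i\,\E c_i=\E\min\{N_j,k\}\ge\E\min\{{\rm Poisson}(\mu_j),k\}\ge\gamma(k)\mu_j .
\]
The first inequality is by convex order. The second uses \eqref{eq:poisson} and the concavity of $\mu\mapsto\E\min\{{\rm Poisson}(\mu),k\}$, which vanishes at $0$. Since $\tilde w_i/q_i$ is non-negative and non-increasing, summation by parts gives $\sum_i\tilde w_i\,\E c_i\ge\gamma(k)\sum_i\tilde w_i$.
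\end{proof}

Take a maximizer of $G$ and $\tilde w=w$. Then \eqref{eq:relax} and Lemma~\ref{lem:round} prove the existence claim in part (b). Appendix~\ref{app:alg} gives the algorithm.

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

A \emph{priority rule} is a list of distinct pairs $(i,b)$ with $b\in V_i$. It finds the first pair with $v_i=b$ and selects that buyer. If there is no such pair, it selects nobody. We first compare priority rules with the variables $D_t$, and then reduce the general case to them.

\begin{lemma}\label{lem:priority}
Suppose a priority rule selects nobody with probability $e^{-t}$, where $0\le t\le\infty$. Let $Y_i=\Pr[i\text{ is selected}\mid v_i]$ and $S=\sum_iY_i$. Then $S\cx D_t$.
\end{lemma}
\begin{proof}
We use induction on the length of the list, for all product distributions at once. For the empty list, $S=0=D_0$.

Otherwise, say the first pair is $(1,b)$, and write $\Pr[v_1=b]=1-e^{-h}$. If $h=\infty$, then $t=\infty$ and $S=1=\E D$, so Jensen's inequality applies. Assume that $h<\infty$. Let $v_1'$ have the law of $v_1$ conditioned on $v_1\ne b$. Delete the first pair, and run the shorter list on $(v_1',v_2,\dots,v_n)$. It selects nobody with probability $e^{-(t-h)}$. Let $Y_i'$ be its interim selection probabilities and $S'$ their sum. By induction, $S'\cx D_{t-h}$.

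Let $\xi$ be an independent Bernoulli variable with mean $1-e^{-h}$. Set $v_1=b$ if $\xi=1$, and $v_1=v_1'$ otherwise. Then $Y_1=\xi+(1-\xi)Y_1'$, and $Y_i=e^{-h}Y_i'$ for $i\ne1$. Rearranging gives
\[
S=(1-Y_1')\big(e^{-h}S'+\xi\big)+Y_1'\big(e^{-h}S'+\E\xi\big).
\]
Let $\phi$ be convex, and condition on $(v_1',v_2,\dots,v_n)$. As $0\le Y_1'\le1$,
\[
\E_\xi\,\phi(S)\le(1-Y_1')\,\E_\xi\,\phi(e^{-h}S'+\xi)+Y_1'\,\phi(e^{-h}S'+\E\xi)\le\E_\xi\,\phi(e^{-h}S'+\xi).
\]
Hence $S\cx\xi+e^{-h}S'$.

Since $\E D_h=\Pr[D_h>0]=1-e^{-h}$, the mean of $D_h$ given $D_h>0$ is $1$. So the conditional expectation of $D_h$ given $\one\{D_h>0\}$ has the law of $\xi$, and $\xi\cx D_h$. We conclude that $S\cx D_h+e^{-h}D'_{t-h}$, which has the law of $D_t$.
\end{proof}

\begin{lemma}\label{lem:excess}
For $0\le t\le\infty$, we have $\E(D_t-1)^+\le(1-\rho)\,\E D_t$.
\end{lemma}
\begin{proof}
Write $(D_t-1)^+$ as the sum of its jumps at the points of $\Pi$. These points arrive at rate $1$, independently of the past. Therefore
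\[
\E(D_t-1)^+=\int_0^t\E\big[(D_s+e^{-s}-1)^+-(D_s-1)^+\big]\,ds=\int_0^te^{-s}\psi(s)\,ds,
\]
where $\psi(s)=\Pr[D_s+e^{-s}V>1]$ for an independent uniform $V\in[0,1]$.

Let $\sigma(s)$ be the first point of $\Pi$ after $s$. Then $e^{-(\sigma(s)-s)}$ is uniform and independent of $D_s$. So $\psi(s)=\Pr[D_{\sigma(s)}>1]$, which is non-decreasing in $s$. It follows that the average of $\psi$ over $[0,t]$ with weight $e^{-s}$ is at most its average over $[0,\infty)$. The first average is $\E(D_t-1)^+/\E D_t$. The second is $\E(D-1)^+=1-\rho$.
\end{proof}

\begin{lemma}\label{lem:unit}
Suppose $X_i\ge0$ and $\sum_iX_i\le1$. Then $S=\sum_i\E[X_i\mid v_i]$ satisfies $\E\min\{S,1\}\ge\rho\,\E S$.
\end{lemma}
\begin{proof}
Let $B$ be the event $S>1$, and let $g_i(b)=\Pr[B\mid v_i=b]-(1-\rho)$. Conditioning the $i$th term on $v_i$ gives
\[
\E[(S-1)\one_B]-(1-\rho)\E S=\E\sum_iX_i\,g_i(v_i)-\Pr[B].
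\]
Consider the priority rule that lists the pairs with $g_i(b)>0$ in non-increasing order of $g_i(b)$. Let $X_i^*$ indicate that it selects $i$, and let $S^*=\sum_i\E[X_i^*\mid v_i]$. The displayed identity also holds for $X^*$ and $S^*$, with the same $B$ and $g$. Moreover, $\sum_iX_ig_i(v_i)\le\sum_iX_i^*g_i(v_i)$ in every realization. Hence
\[
\E(S-1)^+-(1-\rho)\E S\le\E[(S^*-1)\one_B]-(1-\rho)\E S^*\le\E(S^*-1)^+-(1-\rho)\E S^* .
\]
By Lemma~\ref{lem:priority}, $S^*\cx D_t$ for some $t$, and in particular $\E S^*=\E D_t$. So the last expression is at most $0$ by Lemma~\ref{lem:excess}. The claim follows from $\min\{S,1\}=S-(S-1)^+$.
\end{proof}

We can now finish the proof of Lemma~\ref{lem:key}. For $T>0$, let $X_i^T=X_i/\max\{T,\sum_jX_j\}$. Then $TX_i^T\le X_i$ and $T\sum_iX_i^T=\min\{\sum_iX_i,T\}$. Lemma~\ref{lem:unit} gives
\[
\E\min\Big\{\sum_i\E[X_i\mid v_i],\,T\Big\}\ge T\,\E\min\Big\{\sum_i\E[X_i^T\mid v_i],\,1\Big\}\ge\rho\,\E\min\Big\{\sum_iX_i,\,T\Big\}.
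\]
For $t\ge0$ we can write $U(t)=\beta t+\int_{(0,\infty)}\min\{t,T\}\,d\nu(T)$, where $\beta\ge0$ is the limiting slope of $U$ and $\nu=-U''$ is a non-negative measure. Conditioning preserves the expectation of the linear term. Integrating the last display against $\nu$ proves the lemma. \qed

\section{Risk Averse Seller: The Role of the Two Assumptions}\label{sec:assumptions}

The BIC mechanism in Theorem~\ref{thm:seller}(a) is not ex post IR. In this section we show that a constant gap remains when ex post IR is also required, and that the gap is unbounded when positive transfers are allowed. Each example uses a BIC mechanism that sells one item, and a bound on TIE mechanisms that ignores supply. So each applies to every $k$.

\subsection{A Constant Gap under Both Assumptions}

\begin{theorem}\label{thm:expost}
For every $k\ge1$ and $\eps>0$, there is a $k$-unit instance with a risk averse seller and two risk neutral buyers in which $\TIE\le(2\sqrt2-2+\eps)\EP$.
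\end{theorem}
\begin{proof}
Let $p=\sqrt2-1$, let $\eta>0$ be small, and let $H=1/\eta^2$. Buyer 1 has value $H$ with probability $\eta$, and value $1$ otherwise. Buyer 2 has value $1$ with probability $p$, and value $0$ otherwise. The seller's utility is
\[
U(t)=\min\{t,1\}+\eta\min\{t,pH\}.
\]

If buyer 1 reports $H$, sell to him at price $pH>1$. Otherwise sell one item at price $1$, to buyer 2 if he reports $1$ and to buyer 1 if not. Value $H$ gets $(1-p)H$ from the truth and $(1-p)(H-1)$ from lying. All other values get $0$ from the truth and no more from lying. So the mechanism is BIC and ex post IR, with no positive transfers. Its revenue is always at least $1$, and $\EP\ge1+\eta^2pH=1+p$.

Now take any TIE mechanism. By Jensen's inequality, we may replace its revenue at each profile $v$ by the mean $R(v)$. Participation gives $R(v)\le v_1+v_2$. So the expected utility given $v_2=1$ is at most
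\[
(1-\eta)(1+2\eta)+\eta(1+\eta pH)\le1+p+2\eta .
\]
Given $v_2=0$, buyer 2 pays at most $0$ in expectation. Let $x$ be the probability that buyer 1 wins at the profile $(1,0)$. He pays at most $x$ there, so $R(1,0)\le x$. Value $H$ can obtain at least $(H-1)x$ by reporting $1$, so $R(H,0)\le H(1-x)+1$. The expected utility given $v_2=0$ is thus at most
\[
(x+\eta)+\eta\big(1+\eta H(1-x)+\eta\big)\le1+3\eta .
\]
Altogether $\TIE\le1+p^2+3\eta$. Since $(1+p^2)/(1+p)=2\sqrt2-2$, a small enough $\eta$ gives the theorem.
\end{proof}

\subsection{An Unbounded Gap with Positive Transfers}

The next example adapts the insurance scheme of Es\H{o} and Fut\'o \cite{EF99}. The introduction of \cite{BCK} uses that scheme to separate BIC mechanisms from mechanisms that offer each buyer a price. Our version is ex post IR, and it defeats all TIE mechanisms, including those that make positive transfers themselves.

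\begin{theorem}\label{thm:transfers}
Let $k,m\ge1$ be integers and $H=4^m$. There is a $k$-unit instance with a risk averse seller and two risk neutral buyers, with values in $\{0\}\cup[1,H]$, in which an ex post IR BIC mechanism has expected utility at least $\frac1{12}\log_2H\cdot\TIE$. Conversely, in every instance with values in this range, an ex post IR mechanism has expected utility at most $2(1+\log_2H)\TIE$.
\end{theorem}
\begin{proof}
Let $\eta=2^{-m}$ and $U(t)=\min\{t,2^m\}$. Buyer 1 has value $2^j$ with probability $2^{-j}$ for $1\le j\le m$, and value $0$ otherwise. Buyer 2 has value $H$ with probability $\eta$, and value $0$ otherwise.

Let $b$ be the report of buyer 1. If buyer 2 reports $0$, sell to buyer 1 at price $b$. Otherwise sell to buyer 2 at price $H$, and pay buyer 1 the amount $b(1-\eta)/\eta\le H$. Whatever he reports, buyer 1 wins with probability $1-\eta$ and has expected net payment $0$. Buyer 2 faces a posted price. So the mechanism is BIC and ex post IR. Its revenue is never negative, and its expected utility is at least $(1-\eta)\E v_1\ge m/2$.

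In a TIE mechanism, the event $v_2=H$ contributes at most $\eta2^m=1$. Fix $v_2=0$. Buyers of value $0$ pay at most $0$ in expectation. Let $x_j$ and $z_j$ be the winning probability and expected payoff of buyer 1 at value $2^j$. Then $z_1\ge0$ and $z_{j+1}\ge z_j+2^jx_j$. So the expected revenue is at most
\[
\sum_{j=1}^m(x_j-2^{-j}z_j)\le\sum_{l=1}^mx_l\Big(1-2^l\sum_{j=l+1}^m2^{-j}\Big)=\sum_{l=1}^m2^{l-m}x_l<2 .
\]
As $U(t)\le t$, we get $\TIE\le3$. The ratio is at least $m/6=\frac1{12}\log_2H$.

For the converse, let $R_j$ be the revenue from offering the price $2^j$ to the buyers in a fixed order while items last, for $0\le j\le\log_2H$. Each such mechanism is TIE. The revenue of an ex post IR mechanism is at most the sum of the $k$ largest values, which is at most $2\sum_jR_j$. Since $U$ is subadditive on $[0,\infty)$, its expected utility is at most $2\sum_j\E\,U(R_j)\le2(1+\log_2H)\TIE$.
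\end{proof}

\appendix
\section{Details of the Algorithm in Theorem~\ref{thm:seller}(b)}\label{app:alg}

Let $0<\eps<1$ be rational. For $t\ge0$, write $U(t)=\min_j(\alpha_j+\beta_jt)$ with rational $\alpha_j,\beta_j\ge0$. We need an approximate maximizer of $G$ over $P$, and weights $\tilde w_i$.

\smallskip\noindent{\bf Rounding the Sum:}
Given a rational $y\ge0$, add the terms $y_i(v_i)$ one at a time. After each addition, round the partial sum up to a binary floating point number with $O(\log(n/\eps))$ significant bits, so that it grows by a factor of at most $1+\eps/(2n)$. The result $\tilde S$ is a function of $v$ with $S\le\tilde S\le(1+\eps)S$.

Each rounded partial sum takes polynomially many values. Dynamic programming therefore computes the joint law of $(v_i,\tilde S)$ exactly, for each $i$, in polynomial time. In particular, it computes $\tilde w_i=\E[y_i(v_i)\,r(\tilde S)]$. Since $r$ is non-increasing and $U$ is non-decreasing,
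\[
w_i/(1+\eps)\le\tilde w_i\le w_i .
\]

\smallskip\noindent{\bf Maximizing $G$:}
For any map $J$ from value profiles to pieces of $U$, define the affine function
\[
\ell_J(y)=\E\Big[\alpha_{J(v)}+\beta_{J(v)}\sum_iy_i(v_i)\Big].
\]
Then $G=\min_J\ell_J$ on $P$. Every $\ell_J$ has coefficients of polynomial bit length, because the probabilities of all profiles have a common denominator of polynomial bit length. So the polytope $K_\tau=\{(x,y)\in P:G(y)\ge\tau\}$ is described by inequalities of polynomial bit length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or reports that it is empty, in polynomial time \cite[Chapter 6]{GLS}.

We answer its queries as follows. If the query point violates a constraint of $P$, return that constraint. Otherwise let $J(v)$ be the first piece of $U$ that attains the minimum at $\tilde S(v)$. The dynamic program computes $\ell_J$, and
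\[
\ell_J(y)\le\E\,U(\tilde S)\le(1+\eps)G(y).
\]
If $\ell_J(y)<\tau$, return the violated inequality $\ell_J\ge\tau$. If not, stop, having found a point of $P$ with $G(y)\ge\tau/(1+\eps)$. Every returned inequality is valid for $K_\tau$. So the procedure finds such a point whenever $\tau\le\max_PG$.

Let $b$ be the largest value in any support, say $b\in V_i$. Offering the price $b$ to buyer $i$ alone shows that $\max_PG\ge f_i(b)U(b)$. Also $\max_PG\le nU(b)$. If $U(b)=0$ there is nothing to do. Otherwise try the polynomially many values of $\tau$ in a geometric progression with ratio $1+\eps$ between these bounds, and keep the point found for the largest successful $\tau$. It satisfies $G(y)\ge(1+\eps)^{-2}\max_PG$.

\smallskip\noindent{\bf Running the Mechanism:}
Each $c_i(v)$ is a tail probability of a sum of independent Bernoulli variables, so it can be computed exactly in polynomial time. By \eqref{eq:relax} and Lemma~\ref{lem:round}, the expected utility is at least $(1+\eps)^{-3}\rho\gamma(k)\NPT$. Replacing $\eps$ by $\eps/3$ completes the proof of Theorem~\ref{thm:seller}. \qed

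\end{document}
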